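# THE PRIVACY BUDGETS NEEDED TO DECIDE WHETHER TO POOL DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Before training on a donor's data, a recipient can try to decide whether to *pool*, *decline*, or *abstain*. We determine the privacy budgets that this decision requires, up to a logarithmic factor. Our setting is correctly specified logistic regression with a shared covariate law that is bounded, sub-Gaussian, and well conditioned. Sample sizes are proportional to $n\to\infty$. The dimension $d$ is fixed, and constants do not depend on it. A rule must avoid sign errors and must commit whenever the pooling effect exceeds a fraction $\gamma$ of the gain from an identically distributed donor, where $d^{-1/2}\lesssim\gamma\le1$. We prove that every interactive protocol with recipient budget $\varepsilon_N$, donor budget $\varepsilon_M$, and $\delta=o(1/n)$ needs

$$\gamma^2\ \gtrsim\ \frac{1}{n\max(\varepsilon_N,\varepsilon_M)^2}+\frac{1}{n^2\varepsilon_N^2\varepsilon_M^2}+\frac{1}{d\,n\min(\varepsilon_N,\varepsilon_M)^2}.$$

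A two-message protocol with pure differential privacy attains this bound when each budget is enlarged by a factor $O(\sqrt{\log d})$. We do not show that it runs in polynomial time. We also give a covariate law on which a clipped, noisy donor gradient needs $n\varepsilon_M^2\gtrsim\sqrt d/\gamma$, whatever rule is applied to it. With the recipient unprotected, the optimum is $1/(d\gamma^2)$ up to a factor $\log d$.

## 1 Introduction

Data from a second hospital can improve a model or damage it, and an institution would like to know which before it agrees to joint training. Anonymous (2026) formulate this as a three-way decision about the *recipient-specific pooling effect*. In their protocol, the recipient sends its fitted model and the donor returns one aggregated gradient.

Both messages reveal information about records. Appendix B.9 of that paper therefore clips the donor's gradients and adds Gaussian noise. It leaves two matters unresolved: the noisy rule has no accuracy guarantee, and the recipient's model is sent unprotected. We ask how much privacy **any** protocol can give the two centers while still making the decision.

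**Budget Trade-Off.** The answer depends on the effective budgets $k_N=n\varepsilon_N^2$ and $k_M=n\varepsilon_M^2$. In the logistic model of Section 2, resolving a relative margin $\gamma$ requires the larger budget to be at least of order $\gamma^{-2}$. Beyond that point the budgets **multiply**: the requirement is $\varepsilon_N\varepsilon_M\gtrsim1/(\gamma n)$, so one center can spend more to let the other spend less. This trade stops once the larger effective budget reaches $d$.

**Method.** The center with the larger budget releases a noisy random projection of its model. The other center replies with one number, a private distance between that release and its own fit. Additional rounds can save at most a factor $O(\log d)$ in each effective budget.

Table 1: Effective budgets for margin $\gamma$, under the assumptions of Section 2 and up to constants.

| Protected centers | Protocol | Necessary | Sufficient |
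|---|---|---|---|
| Donor | Noisy gradient† | $k_M\ge\sqrt d/\gamma$ | not studied |
| Donor | Any | $k_M\ge1/(d\gamma^2)$ | $k_M\ge(\log d)/(d\gamma^2)$ |
| Both, equal budgets $k$ | Any | $k\ge1/\gamma^2$ | $k\ge(\log d)/\gamma^2$ |

† For covariates uniform on $\{\pm1\}^d$.

Constant effective budgets are the scale at which privacy noise competes with sampling noise. The experiments of Anonymous (2026, Table 16) reach this scale. At their strictest setting, the donor's sample size times the squared ratio of clipping level to noise level is about 0.7 on one dataset and 0.13 on the other.

## 2 Problem Setup

Center $N$, the recipient, has $n$ training examples and may have up to $c_{\rm val}n$ validation examples. Center $M$, the donor, has $m=\lceil rn\rceil$ examples. The ratios $r>0$ and $c_{\rm val}\ge0$ are fixed, and $\alpha=r/(1+r)$. Let $p_\theta(x)=\sigma(\theta^\top x)$, where $\sigma$ is the sigmoid. All examples are independent and satisfy three assumptions.

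- **(A1) Shared bounded covariates.** Both centers draw $X\in\mathbb R^d$ from one law $P_X$, with $\|X\|\le\rho$.
- **(A2) Conditioning.** $\mathbb E[XX^\top]\succeq I$, and $\mathbb E\exp((v^\top X)^2/L^2)\le2$ for every unit vector $v$.
- **(A3) Logistic labels.** At center $j$, $Y\mid X\sim\mathrm{Bernoulli}(p_{\theta_j}(X))$ with $\|\theta_j\|\le1$.

Let $R$ be the recipient's population log loss. Write $\hat\theta_N,\hat\theta_M,\hat\theta_{N\cup M}$ for the unpenalized, nonprivate fits on the two training sets and their union. A fit is set to zero if no unique minimizer exists. The pooling effect and its natural unit are

$$\Delta=R(\hat\theta_{N\cup M})-R(\hat\theta_N),\qquad \Delta_0=\frac{\alpha d}{2n}.$$

The unit $\Delta_0$ is the asymptotic mean gain when $\theta_M=\theta_N$.

**Protocols.** The centers exchange finitely many randomized messages, with no bound on their number or length. The transcript $T$ includes any public randomness. It also includes the decision, because the donor learns whether pooling takes place.

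A protocol has *budgets* $k_N,k_M\in(0,\infty]$ if the following holds for each center $j$. For every dataset of the other center, $T$ is $(\varepsilon_j,\delta)$-differentially private under replacement of one record of center $j$, where $\varepsilon_j=\sqrt{k_j/n}$. The value $k_j=\infty$ means that center $j$ is unprotected.

**Accuracy.** A protocol *errs at margin $\gamma$* if it pools when $\Delta\ge0$, declines when $\Delta\le0$, or abstains when $|\Delta|\ge\gamma\Delta_0$. Fix $\beta\in(0,1/4]$. A sequence of protocols *resolves margin $\gamma$* if

$$\limsup_{n\to\infty}\ \sup_{\|\theta_N\|,\|\theta_M\|\le1}\Pr[\text{error at margin }\gamma]\le\beta,$$

with $d$, $P_X$, $\gamma$ and the budgets held fixed. Our question is:

> *For which pairs of budgets can the two centers resolve margin $\gamma$?*

We consider $C_0/\sqrt d\le\gamma\le1$ for a large constant $C_0$. The lower endpoint is the order of the sampling fluctuations of $\Delta/\Delta_0$ for an identically distributed donor. Constants depend only on $L,r,c_{\rm val},\beta$.

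## 3 Private Pre-Pooling Assessment

The protocol uses a stable substitute for the distance to a center's fit. Let $\psi$ clip a real number to $[-b,b]$, where $b=C_1\sqrt{\log d}$. For a training set $S$, a matrix $W$ with $d$ columns, and a vector $z$, define

$$Q_S(\theta)=\max_{\|v\|\le1}\frac1{|S|}\sum_{(x,y)\in S}(y-p_\theta(x))\,\psi(v^\top x),$$

$$\Gamma_S^W(z)=\min_{\|\theta\|\le2}\Big\{\|z-\sqrt n\,W\theta\|+C_2\sqrt n\,Q_S(\theta)\Big\}.$$

Lemma 4 fixes $C_1,C_2$ and shows that $\Gamma_S^W(z)$ is typically close to $\|z-\sqrt nW\hat\theta\|$, where $\hat\theta$ is the fit on $S$. Replacing one record changes $Q_S$ by at most $2b/|S|$. On **every** dataset, it therefore changes $\Gamma^W_S(z)$ by at most

$$s_n=C_3\sqrt{(\log d)/n},\qquad C_3=2C_1C_2\max(1,1/r).$$

Let $A$ be the center with the larger budget and $B$ the other center. Set

$$K=\min\Big\{d,\ \Big\lfloor \frac{k_A}{36C_3^2\log d}\Big\rfloor\Big\}.$$

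To *release through $W$*, center $A$ samples $z$ with density proportional to $\exp(-\sqrt K\,\Gamma^W_{S_A}(z))$.

**Step 1: A Projected Model.** Center $A$ performs three computations.

1. It releases $z_0$ through the identity matrix and sets $\tilde\theta=z_0/\sqrt n$.
2. It computes its empirical Hessian at $\tilde\theta$ and adds independent Laplace noise of scale $3d\rho^2/(2|S_A|\varepsilon_A)$ to each entry. Symmetrizing and clipping the eigenvalues to $[0,L^2]$ gives $\tilde F$.
3. It takes the first $K$ rows $O$ of a uniformly random orthogonal matrix and releases $z$ through $W=O\tilde F^{1/2}$.

It sends $(W,z)$ to center $B$.

**Step 2: A Scalar Reply.** Center $B$ returns $\hat\Gamma=\Gamma^W_{S_B}(z)+\mathrm{Laplace}(s_n/\varepsilon_B)$.

**Step 3: Three-Way Decision.** The estimate of $\Delta/\Delta_0$ is

$$\hat H=\alpha\big(\hat\Gamma^2/K-1\big)-2.$$

The recipient **pools** if $\hat H<-\gamma/2$, **declines** if $\hat H>\gamma/2$, and **abstains** otherwise. No validation data are used.

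## 4 Theoretical Analysis

The results below assume A1–A3 and $C_0/\sqrt d\le\gamma\le1$. Appendix A gives the formal statements and proofs.

**Theorem 1** (necessary budgets, informal)**.** *Any interactive protocol with $\delta=o(1/n)$ that resolves margin $\gamma$ must satisfy*

$$\min\big\{\max(k_N,k_M),\ \ k_Nk_M,\ \ d\min(k_N,k_M)\big\}\ \gtrsim\ \gamma^{-2}.\tag{1}$$

The proof draws the two centers' parameters from a Gaussian prior. Pooling hurts when they are independent and helps when their correlation is of order $\gamma$. Each center's marginal law is the same in both cases, so the protocol has to detect the correlation.

**Theorem 2** (sufficient budgets, informal)**.** *If (1) holds with a large constant after each budget is divided by $\log d$, the protocol of Section 3 resolves margin $\gamma$ with $\delta=0$.*

**The Cost of Protecting the Recipient.** Up to a factor $\log d$, the required budget is $1/(d\gamma^2)$ when only the donor is protected and $1/\gamma^2$ when both centers are protected equally. The factor $d$ comes from the lack of a trusted party: a curator can protect both centers at the smaller budget (Remark 1). At the finest margin, $\gamma\asymp d^{-1/2}$, one center must spend $k\gtrsim d$. Up to $\log d$, that budget already lets Step 1 release all $d$ coordinates of its model.

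**The Noisy Gradient.** The next result allows any clipping level and any use of the message, including the bias correction suggested by Anonymous (2026).

**Proposition 1** (informal)**.** *For covariates uniform on $\{\pm1\}^d$, every rule based on the recipient's data and the clipped Gaussian gradient at $\hat\theta_N$ needs $k_M\gtrsim\sqrt d/\gamma$.*

This exceeds the sufficient budget in Theorem 2 by a factor of order $\gamma d^{3/2}/\log d$. At a constant margin and in high dimension, our protocol protects both centers at a smaller budget than the noisy gradient needs to protect the donor alone.

## 5 Related Work

**Assessing Collaboration.** The pooling effect, the three-way decision, and the local Gaussian limit come from Anonymous (2026). Haghifam et al. (2026) study private assessment under a common budget. They test whether one classifier fits both datasets, with bounds for thresholds and halfspaces. Our target is the signed change in one center's population risk, and the budgets may differ.

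**Two-Party Privacy and Correlation.** McGregor et al. (2010) relate two-party privacy to information cost. Hadar et al. (2019) bound what interactive protocols can learn about a correlation. The additive bound in our Lemma 1 is a Fisher-information version of their inequality, for which we give a direct proof. Conditioning on a common component also follows their approach.

Terms of the same form as the first two in (1) occur in private correlation estimation with vertically split records (Chakraborty et al., 2025). Auddy et al. (2026) study vertically split regression and also let the less constrained server speak first. In those problems, the two servers hold parts of the same records. Here the centers hold different individuals, and the correlation is between their $d$-dimensional parameters. This calls for a different protocol and produces the dimension-dependent third term.

**Private Testing and Estimation.** Lemma 2 uses the score attack of Cai et al. (2023), in the Fisher-information form of Cai et al. (2024a). Random projections appear in federated goodness-of-fit testing (Cai et al., 2024b). Canonne et al. (2020) and Narayanan (2022) use Lipschitz extensions to test a mean against a public value, which is analogous to our case $k_N=\infty$. Our release is an exponential mechanism (McSherry & Talwar, 2007) built from a gradient norm, an idea due to Reimherr & Awan (2019).

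## 6 Conclusion

Under A1–A3, condition (1) characterizes the budgets needed for the pooling decision, up to a factor $\log d$ in each. Two messages suffice, and the reply can be a single number.

We have not removed the logarithm or shown that the protocol is computationally efficient. The results are asymptotic in $n$, and the upper bound does not cover covariate shift or misspecified labels. The lower bound concerns information-theoretic privacy, so it does not rule out simulating a curator with cryptography.

## REFERENCES

Anonymous. Detecting harm before data pooling. arXiv:2612.34012, 2026.

A. Auddy, T. T. Cai, and A. Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230, 2026.

T. T. Cai, Y. Wang, and L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. arXiv preprint, 2023.

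T. T. Cai, A. Chakraborty, and L. Vuursteen. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. arXiv preprint, 2024a.

T. T. Cai, A. Chakraborty, and L. Vuursteen. Federated nonparametric hypothesis testing with differential privacy constraints: Optimal rates and adaptive tests. arXiv preprint, 2024b.

C. Canonne, G. Kamath, A. McMillan, J. Ullman, and L. Zakynthinou. Private identity testing for high-dimensional distributions. *NeurIPS*, 2020.

A. Chakraborty, A. Auddy, and T. T. Cai. When data can't meet: Estimating correlation across privacy barriers. *NeurIPS*, 2025.

U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

M. Haghifam, K. K. Patel, A. Blum, G. Fanti, and J. Ziani. Should we combine our data? Algorithms and limits for privately assessing data sharing. arXiv:2611.03599, 2026.

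A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. *FOCS*, 2010.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

S. Narayanan. Private high-dimensional hypothesis testing. *COLT*, 2022.

M. Reimherr and J. Awan. KNG: The K-norm gradient mechanism. *NeurIPS*, 2019.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Theoretical Appendix

Write $F(\theta)=\mathbb E[\sigma'(\theta^\top X)XX^\top]$ and $F_0=F(0)$. Then $0\prec F(\theta)\preceq F_0$. By A2, $I/4\preceq F_0\preceq L^2I/4$, $L\ge1$, and $\mathbb E(v^\top X)^4\le2L^4$ for unit $v$. Since $d\ge C_0^2$, we may assume that $d$ exceeds any given constant. Unnumbered constants may change from line to line.

### A.1 Information About a Correlation

Let $P_{u,v}$, for $u,v\in\mathbb R^d$, be laws of $T$ with densities $f_t(u)g_t(v)$ relative to a probability measure $\pi$. Assume that $f_t,g_t$ are positive and continuously differentiable, and that $f_t,g_t,\|\nabla\log f_t\|,\|\nabla\log g_t\|$ are uniformly bounded. Let $\bar P_\tau$ be the law of $T$ when the parameters $U,V$ are jointly Gaussian, each is standard, and $\mathbb E[UV^\top]=\tau I$.

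**Lemma 1.** *Suppose that $\mathbb E_{u,v}\|\nabla\log f_T(u)\|^2\le I_N$ and $\mathbb E_{u,v}\|\nabla\log g_T(v)\|^2\le I_M$ for all $u,v$. Then, for $0\le\tau\le1$,*

$$\mathrm{TV}(\bar P_0,\bar P_\tau)\le\tau\sqrt{\min\{I_N+I_M,\ I_NI_M\}}.$$

*Proof.* The Gaussian covariance identity gives

$$\mathbb E_\tau[f_t(U)g_t(V)]-\mathbb E_0[f_t(U)g_t(V)]=\int_0^\tau\mathbb E_s\langle\nabla f_t(U),\nabla g_t(V)\rangle\,ds.$$

Hence $2\,\mathrm{TV}\le\int_0^\tau\Psi(s)\,ds$, where

$$\Psi(s)=\int\big|\mathbb E_s\langle\nabla f_t(U),\nabla g_t(V)\rangle\big|\,\pi(dt).$$

*The Product Bound.* Writing $\nabla f=f\nabla\log f$, and likewise for $g$, Cauchy–Schwarz gives

$$\Psi(s)\le\mathbb E\big[\|\nabla\log f_T(U)\|\,\|\nabla\log g_T(V)\|\big]\le\sqrt{I_NI_M}.$$

*The Additive Bound at $s=0$.* Given $T$, the vectors $U,V$ are independent, with densities proportional to $f_T\phi$ and $g_T\phi$, where $\phi$ is the standard Gaussian density. Let $\mu_U,\mu_V$ be their conditional means and $\Sigma_U,\Sigma_V\succ0$ their conditional covariances. Put $E_U=\Sigma_U-I$ and $E_V=\Sigma_V-I$. Integration by parts gives

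$$\mathbb E[\nabla\log f_T(U)\mid T]=\mu_U,\qquad \mathrm{Cov}(\nabla\log f_T(U),U\mid T)=E_U.$$

The first identity and its analogue for $V$ show that $\Psi(0)=\mathbb E|\langle\mu_U,\mu_V\rangle|$. Projecting $\nabla\log f_T(U)$ onto affine functions of $U$ gives

$$\mathbb E[\|\nabla\log f_T(U)\|^2\mid T]\ge\|\mu_U\|^2+\mathrm{tr}(E_U^2\Sigma_U^{-1}),\tag{2}$$

and the same holds for $V$. In particular, all these conditional moments are bounded.

We compute $\mathbb E\langle U,V\rangle^2=d$ by conditioning on $T$. Conditional independence gives

$$d=\mathbb E\,\mathrm{tr}\big[(I+E_U+\mu_U\mu_U^\top)(I+E_V+\mu_V\mu_V^\top)\big].$$

Each factor has mean $I$, so $\mathbb E\,\mathrm{tr}[(E_U+\mu_U\mu_U^\top)(E_V+\mu_V\mu_V^\top)]=0$. Expanding and using $E_U,E_V\succeq-I$,

$$\mathbb E\langle\mu_U,\mu_V\rangle^2\le\mathbb E\big[\|\mu_U\|^2+\|\mu_V\|^2-\mathrm{tr}(E_UE_V)\big].\tag{3}$$

Moreover,

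$$\mathrm{tr}(E_U^2\Sigma_U^{-1})+\mathrm{tr}(E_V^2\Sigma_V^{-1})+\mathrm{tr}(E_UE_V)=\mathrm{tr}(\Sigma_U^{-1}+\Sigma_V^{-1}+\Sigma_U\Sigma_V)-3d\ge0.$$

The inequality is AM–GM: the three matrices on the right have $3d$ positive eigenvalues whose product is one. Combining it with (2) and (3) gives $\Psi(0)^2\le I_N+I_M$.

*The Additive Bound at $0<s<1$.* Write $U=\sqrt s\,Z+\sqrt{1-s}\,U'$ and $V=\sqrt s\,Z+\sqrt{1-s}\,V'$ with independent standard Gaussians $Z,U',V'$. Given $Z$, the family indexed by $(U',V')$ satisfies the hypotheses with bounds $(1-s)I_N$ and $(1-s)I_M$. Its gradients are $\sqrt{1-s}$ times the original ones. The case $s=0$ therefore gives

$$\Psi(s)\le(1-s)^{-1/2}\sqrt{I_N+I_M}.$$

Finally, $\int_0^\tau(1-s)^{-1/2}ds\le2\tau$. □

### A.2 Privacy Limits Fisher Information

For $\nu>0$, parametrize the centers by

$$\theta_N=\nu F_0^{-1/2}u/\sqrt n,\qquad\theta_M=\nu F_0^{-1/2}v/\sqrt n.\tag{4}$$

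**Lemma 2.** *The transcript of any protocol satisfies the hypotheses of Lemma 1. If center $j$ has $n_j$ records in total, one may take*

$$I_j=\frac{\nu^2n_j}{n}\min\Big\{d,\ n_j\big[(e^{\varepsilon_j}-1)^2+16\rho^2\delta\big]\Big\}.$$

*Proof.* Independent datasets remain independent given the transcript. This follows by induction on the messages, since each message depends only on the earlier transcript and on its sender's data and private randomness.

Let $\mathcal L_u$ and $\mathcal L'_v$ be the likelihood ratios of the two datasets relative to parameter zero. Conditional independence gives

$$\frac{dP_{u,v}}{dP_{0,0}}(T)=\mathbb E_{0,0}[\mathcal L_u\mid T]\ \mathbb E_{0,0}[\mathcal L'_v\mid T]=:f_T(u)g_T(v).$$

For fixed $n$, the logistic likelihood ratios are positive, smooth, and bounded, with bounded logarithmic gradients. The factors $f_T,g_T$ inherit the required properties.

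Consider the recipient; the donor is treated in the same way. Under $P_{u,v}$, the vectors $\xi_i=(y_i-p_{\theta_N}(x_i))F_0^{-1/2}x_i$ are independent and centered. They have covariance at most $I$ and norm at most $2\rho$, and

$$\nabla\log f_T(u)=\frac{\nu}{\sqrt n}\sum_i\mathbb E[\xi_i\mid T].$$

Jensen's inequality gives the first bound in the minimum.

For the second, fix $i$ and put $a(T)=\mathbb E[\xi_i\mid T]$ and $w^2=\mathbb E\|a(T)\|^2=\mathbb E\langle\xi_i,a(T)\rangle$. Let $T'$ be the transcript after record $i$ is resampled. It has the law of $T$ and is independent of $\xi_i$. Conditionally on record $i$, apply privacy to the positive and negative parts of $\langle\xi_i,a(\cdot)\rangle$, which are bounded by $4\rho^2$. Since $\mathbb E\langle\xi_i,a(T')\rangle=0$,

$$w^2\le(e^{\varepsilon_N}-1)\,\mathbb E|\langle\xi_i,a(T')\rangle|+8\rho^2\delta\le(e^{\varepsilon_N}-1)w+8\rho^2\delta.$$

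Thus $w^2\le(e^{\varepsilon_N}-1)^2+16\rho^2\delta$. The triangle inequality in $L_2$ over the $n_N$ records completes the proof. □

### A.3 Limit of the Pooling Effect

Part (i) of the next lemma is the expansion of Anonymous (2026, Theorem 3), with the recipient's parameter allowed to vary.

**Lemma 3.** *Let the parameters vary with $n$ in the unit ball, with $\theta_N\to\theta_0$. Put $F=F(\theta_0)$, $h_n=\sqrt nF^{1/2}(\theta_M-\theta_N)$, and $D_n=\sqrt nF^{1/2}(\hat\theta_M-\hat\theta_N)$.*

*(i) If $h_n\to h$, then $(D_n,\Delta/\Delta_0)\Rightarrow(D,H)$, where $e,\zeta$ are independent standard Gaussian vectors and*

$$D=h+\zeta/\sqrt r-e,\qquad H=\big(2\langle e,D\rangle+\alpha\|D\|^2\big)/d.$$

*(ii) If $\|h_n\|\to\infty$, then $\|D_n\|\to\infty$ and $\Delta/\Delta_0\to\infty$ in probability.*

*Proof.* Let $\hat R_j$ be center $j$'s empirical training loss. Its Hessian does not involve the labels and converges in probability to $F(\theta)$, uniformly on compact sets. The gradient $\nabla\hat R_j(\theta_j)$ averages bounded, centered, independent vectors with covariance $F(\theta_j)$. By convexity, both local fits exist uniquely with probability tending to one, and

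$$\hat\theta_j-\theta_j=-F(\theta_j)^{-1}\nabla\hat R_j(\theta_j)+o_p(n^{-1/2}).\tag{5}$$

The pooled fit then also exists uniquely. Let $\alpha_n=m/(n+m)$.

(i) Equation (5) and Lindeberg's theorem give $(\sqrt nF^{1/2}(\hat\theta_N-\theta_N),D_n)\Rightarrow(e,D)$. Both Hessians converge to $F$ on the segment between the fits. The pooled gradient at $(1-\alpha_n)\hat\theta_N+\alpha_n\hat\theta_M$ is therefore $o_p(n^{-1/2})$, so the pooled fit is within $o_p(n^{-1/2})$ of that point. Expanding $R$ at its minimizer $\theta_N$ gives $n\Delta\Rightarrow\frac12(\|e+\alpha D\|^2-\|e\|^2)$. Divide by $\alpha d/2$.

(ii) The claim about $D_n$ follows from (5). The donor's population loss is strongly convex on the unit ball. Hence the pooled empirical gradient at $\theta_N$ has norm at least $c\|\theta_M-\theta_N\|-O_p(n^{-1/2})$ for some $c>0$. This gradient is $(\rho^2/4)$-Lipschitz and vanishes at the pooled fit, so $\sqrt n\|\hat\theta_{N\cup M}-\theta_N\|\to\infty$. Convexity and local strong convexity of $R$ give $n[R(\hat\theta_{N\cup M})-R(\theta_N)]\to\infty$, whereas $n[R(\hat\theta_N)-R(\theta_N)]=O_p(1)$. □

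### A.4 Formal Statement and Proof of Theorem 1

**Theorem 1** (formal statement)**.** *There are constants $C_0,c>0$ such that the following holds. Assume A1–A3, $C_0/\sqrt d\le\gamma\le1$, and $\delta=o(1/n)$. Suppose that a sequence of protocols with budgets $k_N,k_M$ resolves margin $\gamma$ for some $P_X$, which may be known to both centers. Then the left side of (1) is at least $c/\gamma^2$.*

*Proof.* Use (4) with $\nu^2=(1+2\gamma)/(2\alpha)$. Compare the Gaussian priors with correlations $0$ and $\tau=3\gamma/(1+2\gamma)$. Under either prior, both parameters lie in the unit ball with probability tending to one.

For each fixed $(u,v)$, Lemma 3(i) applies with $h=\nu(v-u)$. Under the two priors, $h$ is centered Gaussian with covariance

$$\frac{1+2\gamma}{\alpha}I\qquad\text{and}\qquad\frac{1-\gamma}{\alpha}I,\tag{6}$$

respectively. In both cases, $H$ averages $d$ independent terms whose variance is bounded by a constant. Since $1+1/r=1/\alpha$, its mean is $2\gamma$ under the first prior and $-\gamma$ under the second. For large $C_0$, Chebyshev's inequality gives $\Pr[H>\gamma]\ge7/8$ under the first and $\Pr[H<0]\ge7/8$ under the second.

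If $\Delta>\gamma\Delta_0$, every action other than declining is an error. If $\Delta<0$, declining is an error. Since $\beta\le1/4$, Lemma 3(i) and Fatou's lemma give

$$\liminf_n\bar P_0(\text{decline})\ge5/8,\qquad\limsup_n\bar P_\tau(\text{decline})\le3/8.\tag{7}$$

Thus $\liminf_n\mathrm{TV}(\bar P_0,\bar P_\tau)\ge1/4$.

Because $n\delta\to0$, Lemma 2 gives $I_j\le C\min(d,k_j)+o(1)$. Lemma 1 and $\tau\le3\gamma$ now yield

$$\frac14\le C\gamma\sqrt{\min\big\{k_N+k_M,\ \min(d,k_N)\min(d,k_M)\big\}}.$$

The sum is at most $2\max(k_N,k_M)$. The product is at most both $k_Nk_M$ and $d\min(k_N,k_M)$. □

### A.5 A Stable Distance to the Fit

**Lemma 4.** *There are $C_1,C_2$, depending only on $L$, such that the following holds for $d$ above a constant. Let $S$ be either center's training set, along any sequence of parameters in the unit ball, and let $\hat\theta$ be its fit. With probability at least $1-1/d-o(1)$,*

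$$\Big|\Gamma^W_S(z)-\|z-\sqrt nW\hat\theta\|\Big|\le1/d\qquad\text{for all $z$ and all $W$ with }\|W\|\le L.\tag{8}$$

*Proof.* Write $n'=|S|$ and let $\theta^*$ be the true parameter. By (5), $\|\hat\theta\|\le2$ with probability tending to one. Take $C_1$ large enough that $b\ge1$.

*Growth Away from the Fit.* For $\|\theta\|,\|\theta'\|\le2$ and unit $v$, define

$$G_{\theta,\theta',v}(x)=\sigma'\big(|\theta^\top x|+|\theta'^\top x|\big)\min\{(v^\top x)^2,1\}.$$

Paley–Zygmund gives $\Pr[(v^\top X)^2\ge1/2]\ge1/(8L^4)$. By Markov's inequality, the argument of $\sigma'$ exceeds a constant depending on $L$ with at most half this probability. Hence $\mathbb EG_{\theta,\theta',v}(X)\ge2c_1$ for some $c_1=c_1(L)>0$. In particular, $F(\theta)\succeq2c_1I$ when $\|\theta\|\le2$. By the uniform law of large numbers, all the empirical means of $G$ are at least $c_1$ with probability tending to one.

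For $\theta\ne\hat\theta$, use $v=(\hat\theta-\theta)/\|\hat\theta-\theta\|$ in the definition of $Q_S(\theta)$. The mean value theorem and $t\psi(t)\ge\min(t^2,1)$ give

$$(p_{\hat\theta}(x)-p_\theta(x))\,\psi(v^\top x)\ge\|\hat\theta-\theta\|\,G_{\theta,\hat\theta,v}(x).$$

Split $y-p_\theta=(y-p_{\hat\theta})+(p_{\hat\theta}-p_\theta)$. Since $\psi$ is odd,

$$Q_S(\theta)\ge c_1\|\theta-\hat\theta\|-Q_S(\hat\theta)\qquad(\|\theta\|\le2).\tag{9}$$

*Size at the Fit.* Let $\chi(t)=t-\psi(t)$, which is 1-Lipschitz. By Cauchy–Schwarz and A2,

$$\eta^2:=\sup_{\|v\|\le1}\mathbb E\chi(v^\top X)^2\le2L^2e^{-b^2/(2L^2)}.$$

Let $\hat\eta$ be the empirical version of $\eta$, and let $\hat\ell^2$ be the operator norm of the empirical second moment of $X$. Then $\hat\eta\to\eta$ in probability and $\hat\ell\le L+o_p(1)$.

The likelihood equation $\sum_i(y_i-p_{\hat\theta}(x_i))x_i=0$ lets us replace $\psi$ by $-\chi$ in $Q_S(\hat\theta)$. Splitting the residual at $\theta^*$ and using Cauchy–Schwarz,

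$$\sqrt{n'}Q_S(\hat\theta)\le\sup_{\|v\|\le1}|Z(v)|+\tfrac14\hat\ell\,\hat\eta\,\sqrt{n'}\|\hat\theta-\theta^*\|,$$

where $Z(v)=n'^{-1/2}\sum_i(y_i-p_{\theta^*}(x_i))\chi(v^\top x_i)$.

Condition on the covariates. By Hoeffding's inequality, $Z$ has sub-Gaussian increments in the empirical $L_2$ distance between the functions $\chi(v^\top\cdot)$. This class has diameter at most $2\hat\eta$. Its log covering number at radius $t$ is at most $d\log(1+2\hat\ell/t)\le2d\hat\ell/t$, and $Z(0)=0$. Dudley's entropy inequality (Vershynin, 2018, Section 8.1) gives

$$\mathbb E\big[\sup_v|Z(v)|\ \big|\ x_1,\dots,x_{n'}\big]\le C\int_0^{2\hat\eta}\sqrt{2d\hat\ell/t}\,dt\le C\sqrt{d\hat\ell\hat\eta}.$$

By (5), $\sqrt{n'}\|\hat\theta-\theta^*\|$ is within $o_p(1)$ of a variable with second moment at most $d/(2c_1)$. Markov's inequality now gives

$$\limsup_n\Pr\big[\sqrt{n'}Q_S(\hat\theta)>d^{-2}\big]\le Cd^{5/2}(\sqrt\eta+\eta).$$

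This is at most $1/d$ when $C_1$ is large.

*The Distance.* Set $C_2=L/c_1$. Choosing $\theta=\hat\theta$ in the definition of $\Gamma$ gives

$$\Gamma_S^W(z)\le\|z-\sqrt nW\hat\theta\|+C_2\sqrt nQ_S(\hat\theta).$$

Equation (9), the triangle inequality, and $\|W\|\le L$ give

$$\Gamma_S^W(z)\ge\|z-\sqrt nW\hat\theta\|-C_2\sqrt nQ_S(\hat\theta).$$

The error is at most $C_2\sqrt{n/n'}\,d^{-2}$, which is at most $1/d$ for large $d$. □

### A.6 Formal Statement and Proof of Theorem 2

**Theorem 2** (formal statement)**.** *There are constants $C_0,C$ such that the following holds. Let $C_0/\sqrt d\le\gamma\le1$. Suppose that the left side of (1), evaluated at $k_N/\log d$ and $k_M/\log d$, is at least $C/\gamma^2$. Then the protocol of Section 3 has budgets $k_N,k_M$ with $\delta=0$, and it resolves margin $\gamma$ under A1–A3. It uses no knowledge of $P_X$ other than $L$ and $\rho$.*

*Proof. Privacy.* The release densities are integrable because $\Gamma_S^W(z)\ge\|z\|-2L\sqrt n$. Each of the two releases is an exponential mechanism with privacy loss at most $2\sqrt Ks_n\le\varepsilon_A/3$. The empirical Hessian has entrywise $\ell_1$ sensitivity at most $d\rho^2/(2|S_A|)$, so its Laplace noise costs $\varepsilon_A/3$. Composition gives $\varepsilon_A$. The reply is $\varepsilon_B$-private for every incoming message, and the decision is post-processing.

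*Reduction to Sequences.* The hypotheses imply

$$K\ge C'/\gamma^2,\qquad Kk_B/\log d\ge C'/\gamma^2,\tag{10}$$

where $C'$ can be made arbitrarily large by increasing $C_0$ and $C$. By compactness, it suffices to bound the error along subsequences on which both parameters converge and either $h_n\to h$ or $\|h_n\|\to\infty$. We work on the event that (8) holds for both centers, which fails with probability at most $2/d+o(1)$.

*The First Message.* By (8), the noise $z-\sqrt nW\hat\theta_A$ in a release has conditional density within a factor $e^{2/\sqrt d}$ of the probability density proportional to $e^{-\sqrt K\|\cdot\|}$.

For the first release, this gives $\tilde\theta-\hat\theta_A=O_p(n^{-1/2})$. The Hessian noise also vanishes, so $\tilde F\to F(\lim\theta_A)$ in probability. Define

$$\tilde D=\sqrt n\,\tilde F^{1/2}(\hat\theta_M-\hat\theta_N),\qquad q=\|\tilde D\|^2/d.$$

If $h_n\to h$, then $\tilde D-D_n\to0$ in probability. Otherwise $q\to\infty$ in probability.

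For the second release, couple the noise to an independent vector $\xi\in\mathbb R^K$ with density proportional to $e^{-\sqrt K\|\xi\|}$. The coupling fails with probability at most $2/\sqrt d$. The vector $\xi$ is rotation invariant, and its norm is Gamma with shape $K$ and rate $\sqrt K$. Hence

$$\mathbb E\|\xi\|^2=K+1,\qquad\mathrm{Var}\|\xi\|^2\le20K.$$

*The Reply.* By (8), $\Gamma^W_{S_B}(z)$ is within $1/d$ of $J=\|\xi\pm O\tilde D\|$, where the sign depends on which center spoke first. Condition on $\tilde D$, which is independent of $O$ and $\xi$. The Beta law of a random projection gives $\mathbb E\|O\tilde D\|^2=Kq$ and $\mathrm{Var}\|O\tilde D\|^2\le2Kq^2$. Also $4\,\mathbb E\langle\xi,O\tilde D\rangle^2\le8Kq$. These two terms and $\|\xi\|^2$ are uncorrelated, so

$$\mathbb EJ^2=K(1+q)+1,\qquad\mathrm{Var}\,J^2\le20K(1+q)^2.$$

Fix a constant $\kappa\ge1$. Apply Chebyshev's inequality to $J^2$ and the Laplace tail bound to the reply noise. Outside an event of probability $20/\kappa^2+e^{-\kappa}$,

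$$\left|\frac{\hat\Gamma}{\sqrt{K(1+q)}}-1\right|\le\frac{\kappa+2}{\sqrt K}+\kappa C_3\sqrt{\frac{\log d}{Kk_B}}.$$

Put $\omega=\alpha\gamma/40$ and $x=\alpha q-2$. By (10), the right side is at most $\omega/3$ when $C'$ is large. Then

$$|\hat H-x|\le\omega(1+q).\tag{11}$$

If $\|h_n\|\to\infty$, then (11) gives $\hat H\to\infty$. The rule declines, which is correct by Lemma 3(ii).

*The True Effect.* Now suppose $h_n\to h$. In the limit of Lemma 3(i), $q=\|D\|^2/d$ and $H-x=2(\langle e,D\rangle+d)/d$. The variable $\langle e,D\rangle+d$ has second moment $\|h\|^2+d/r+2d$. Also $\mathbb E\|D-h\|^2=d/\alpha$. Outside an event of probability $2/\kappa^2$, we therefore have both

$$|\langle e,D\rangle+d|\le\kappa\sqrt{\|h\|^2+d/r+2d}\qquad\text{and}\qquad\|h\|\le\sqrt{dq}+\kappa\sqrt{d/\alpha}.$$

It follows that $|H-x|$ is at most a constant times $\kappa^2\sqrt{(1+q)/d}$. This is less than $\omega(1+q)$ when $C_0$ is large. The strict inequality defines an open set, so weak convergence gives

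$$|\Delta/\Delta_0-x|<\omega(1+q),\tag{12}$$

with additional failure probability at most $2/\kappa^2+o(1)$.

*The Decision.* We have $x\ge-2$ and $\omega(1+q)\le\gamma(3+|x|)/40$.

- If $x\le2$, then (11) and (12) give $|\hat H-\Delta/\Delta_0|\le\gamma/4$. Every committed decision has the correct sign, and abstention implies $|\Delta|\le3\gamma\Delta_0/4$.
- If $x>2$, then $\hat H$ and $\Delta/\Delta_0$ both exceed one, and the rule correctly declines.

The total failure probability is at most

$$2/d+2/\sqrt d+22/\kappa^2+e^{-\kappa}+o(1).$$

Choosing $\kappa$ and then $C_0,C$ large makes its limit at most $\beta$. □

**Remark 1** (a trusted curator)**.** Suppose a curator holds both datasets and has the common budget $k=n\varepsilon^2$. It computes $\tilde F$ as in Step 1, with exponent $\varepsilon/(6s_n)$ in place of $\sqrt K$. This exponent does not depend on $n$, so $\tilde F$ remains consistent. The curator then adds $\mathrm{Laplace}(3s_n/\varepsilon)$ noise to

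$$\sqrt n\min_{\|\theta\|,\|\theta'\|\le2}\Big\{\|\tilde F^{1/2}(\theta-\theta')\|+C_2Q_{S_N}(\theta)+C_2Q_{S_M}(\theta')\Big\}.$$

This statistic has sensitivity $s_n$ in either dataset. Applying (8) twice shows that it is within $2/d$ of $\|\tilde D\|$. If $\hat\Gamma$ is the noisy value, then $\hat H=\alpha\hat\Gamma^2/d-2$ satisfies (11) once $k\ge C(\log d)/(d\gamma^2)$. The rest of the proof is unchanged.

### A.7 Formal Statement and Proof of Proposition 1

The uniform law on $\{\pm1\}^d$ satisfies A1–A2 with $\rho=\sqrt d$ and an absolute constant $L$. Let $\Pi_\lambda$ denote projection onto the Euclidean ball of radius $\lambda$. The donor message of Anonymous (2026) is

$$\tilde g=\sum_{i\in M}\Pi_{\lambda}\big((p_{\hat\theta_N}(x_i)-y_i)x_i\big)+\mathcal N(0,\sigma_{\rm DP}^2I).$$

We assume only $\sigma_{\rm DP}\ge\lambda/\varepsilon_M$, which allows less noise than their calibration.

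**Proposition 1** (formal statement)**.** *There are constants $C_0,c>0$ such that the following holds. Let $X$ be uniform on $\{\pm1\}^d$, assume A3, and let $C_0/\sqrt d\le\gamma\le1$. Let $\lambda=\lambda_n>0$ be any deterministic sequence. If randomized rules based on $\tilde g$ and all the recipient's data resolve margin $\gamma$, then $k_M\ge c\sqrt d/\gamma$.*

*Proof.* Assume $k_M<\infty$. Set $\theta_N=0$ and $\theta_M=2h/\sqrt n$. Draw $h\sim\mathcal N(0,\varsigma I)$, with $\varsigma$ equal to either value in (6). Since $F_0=I/4$, the argument leading to (7) shows that the two laws of the observations have asymptotic total variation at least $1/4$.

Put $a=\lambda/\sqrt d$ and $a'=\min(a,1/2)$. A clipped gradient equals $a'w(x,y)(1-2y)x$, where

$$w(x,y)=\min\{|p_{\hat\theta_N}(x)-y|,\,a\}/a'.$$

With probability tending to one, $|p_{\hat\theta_N}(x)-1/2|\le1/4$ for every $x$. On this event, $w=1$ if $a\le1/4$, and $|w-1|\le4|p_{\hat\theta_N}(x)-1/2|$ otherwise. Hence $\sup|w-1|=O_p(n^{-1/2})$, uniformly in $\lambda$.

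Let $\mu_n$ be the mean of $(w-1)(1-2Y)X$ for a fresh example with parameter zero. It is a function of the recipient's data. Conditionally on those data and on $h$, the sum

$$m^{-1/2}\sum_{i\in M}\big[(w(x_i,y_i)-1)(1-2y_i)x_i-\mu_n\big]$$

has mean $O_p(n^{-1/2})$ and variance $O_p(n^{-1})$. The rule therefore equivalently observes its own data and

$$\frac{\tilde g}{a'\sqrt m}-\sqrt m\,\mu_n=m^{-1/2}\sum_{i\in M}(1-2y_i)x_i+o_p(1)+\mathcal N\Big(0,\frac{\sigma_{\rm DP}^2}{a'^2m}I\Big).$$

The noise variance is at least $d/(m\varepsilon_M^2)$, which exceeds $v_0:=d/(2rk_M)$ for large $n$. Extra noise cannot increase total variation, so we may reduce the variance to $v_0$.

The leading sum is independent of the recipient's data. Given $h$, it converges in law to $\mathcal N(-\sqrt r\,h,I)$. Convolution with the fixed Gaussian noise turns this into convergence in total variation, and it makes the $o_p(1)$ term negligible in total variation. Thus the observations are, up to $o(1)$, the recipient's data together with an independent $\mathcal N(0,(1+r\varsigma+v_0)I)$ vector. The recipient's data have the same law under both priors.

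The ratio of the two Gaussian variances is $1+t$, where $0\le t\le3r\gamma/(\alpha v_0)$. Their Kullback–Leibler divergence is $\frac d2(t-\log(1+t))\le dt^2/4$. Pinsker's inequality gives

$$\frac14\le t\sqrt{d/8}\le C\,\frac{\gamma k_M}{\sqrt d}.\qquad\square$$
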